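# An Elementary Proof of the Optimality Theorem for Fast-Lipschitz Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fast-Lipschitz optimization rests on a theorem of Fischione and Jönsson: under any of three sets of qualifying properties, the fixed point of the projected constraints is the unique Pareto optimum. Earlier proofs invert a matrix formed from the Jacobian of the constraints and study the signs of the resulting multipliers. We give a short proof whose only tool, once Banach's theorem has supplied the fixed point, is one-variable calculus. It examines the coordinates in which a feasible point exceeds the fixed point, and either takes the largest excess or adds the excesses up. The proof covers all three sets of properties, vector objectives, equality constraints, and active projections. The printed statement needs two amendments, as we show by counterexamples. The fixed point itself must be feasible, and uniqueness under the last set of properties requires a strict norm bound. The original proof already uses both assumptions.

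**Categories and Subject Descriptors:** G.1.6 [Mathematics of Computing]: Optimization

**General Terms:** Theory

**Keywords:** Fast-Lipschitz Optimization; Pareto Optimality; Contraction Mappings; Comparison Principles.

## 1. INTRODUCTION

The nodes of a wireless network can often iterate a contraction at little cost, whereas exchanging Lagrange multipliers is expensive. It is therefore useful to know when a fixed point solves an optimization problem. Fischione and Jönsson [1, Theorem 3.3] gave sufficient conditions, and called the problems that meet them Fast-Lipschitz, or F-Lipschitz. See [2] for the journal version and [3] for applications to radio power control.

When the constraint functions are increasing, the fixed point is optimal because it lies above every feasible point. This is familiar from interference functions [4] and least element theory [5]. The difficulty in [1] comes from constraint functions that decrease or are not monotone. A feasible point may then exceed the fixed point in some coordinates.

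The proof in [1] averages the Jacobian of the projected constraints along a segment to obtain a matrix $\mathbf A$, and then studies $(\mathbf I-\mathbf A)^{-1}$. It uses nonnegativity of the inverse in one case, passes to $\mathbf A^2$ in another, and refers to upper and lower estimates for Lagrange multipliers in the last. It also assumes that the segment meets the boundary of the domain only finitely often. Jakobsson, Fischione and Weeraddana [6] gave a different proof for constraints that map a box into itself. They remove the equality constraints, check regularity, scalarize the objective, apply the KKT conditions, and show by a Neumann series that the multipliers are positive. Their argument also covers further qualifying conditions, which we do not consider. These are the two proofs with which we compare ours; we have not had access to the text of [2].

Here we compare a feasible point with the fixed point through two numbers: its total excess and its total shortfall. Adding up the constraints on the coordinates with an excess bounds the first number in terms of the second. The qualifying properties then show that the excess cannot outweigh the shortfall in the objective. No matrix inverse, spectral radius, series, multiplier, constraint qualification or scalarization is needed. The projection is never differentiated, so the boundary needs no separate treatment.

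The ingredients are classical. The use of Banach's theorem and the comparison along a segment come from [1]. Taking a largest coordinate is the standard argument for diagonally dominant matrices [7], and we claim no novelty in the increasing case. Summing over the set where one function exceeds another is a standard device for $L^1$ comparison of order-preserving maps; see, e.g., [8]. Our contribution is the observation that this sum settles both cases of [1] in which order is not preserved.

Section 2 introduces two examples. Section 3 states the theorem and explains the two amendments to its printed form, namely feasibility of the fixed point and strictness of one bound. Section 4 returns to the examples, and Section 5 concludes. The Appendix contains the whole proof.

### 1.1 Notation

The symbols $\preceq$ and $\succeq$ compare vectors componentwise, and $\nabla_j$ is the partial derivative in the $j$-th variable.

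For a compact convex set $\mathscr D\subset\mathbb R^n$, let $[x_{i,\min},x_{i,\max}]$ be the range of the $i$-th coordinate on $\mathscr D$. We call $\mathscr D$ a *box* if it is the product of these intervals. The vector $[\mathbf y]^{\mathscr D}$ has components
$$[y_i]^{\mathscr D}=\min\{x_{i,\max},\,\max\{x_{i,\min},\,y_i\}\}.$$
This is the projection of [1], where it is defined for boxes only.

We use Banach's theorem in the form that a contraction of a nonempty closed subset of $\mathbb R^n$ into itself has a fixed point.

## 2. MOTIVATING EXAMPLES

Two linear problems show what a proof has to handle. In both, $\mathbf B$ is a nonnegative matrix with row sums less than one.

### 2.1 Radio Power Allocation

Without intermodulation, the power control problem of [1, Section 2.2] has the form
$$\min\ \mathbf p\quad\text{s.t.}\quad \mathbf p\succeq \mathbf B\mathbf p+\boldsymbol\eta,\qquad p_{\min}\mathbf 1\preceq\mathbf p\preceq p_{\max}\mathbf 1. \tag{2.1}$$
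The objective is a vector. Moreover, a node with a good channel may transmit at $p_{\min}$, so the projection can be active at the optimum.

### 2.2 Rate Allocation

Suppose that node $i$ has capacity $c_i$, which is consumed by its own rate $x_i$ and by fractions of the other rates. Maximizing the total rate gives
$$\max\ \mathbf 1^T\mathbf x\quad\text{s.t.}\quad \mathbf x+\mathbf B\mathbf x\preceq\mathbf c,\qquad 0\preceq\mathbf x\preceq\mathbf u. \tag{2.2}$$
Lowering one rate makes room for others, so there is usually no greatest feasible point. Gains must be weighed against losses.

## 3. F-LIPSCHITZ OPTIMIZATION

We recall the class of problems from [1], writing out its matrix norms as sums.

**Definition 3.1 (F-Lipschitz problem).** *Let $\mathscr D\subset\mathbb R^n$ be nonempty, compact and convex. Let $f_0:\mathscr D\to\mathbb R^m$ and $\mathbf F:\mathscr D\to\mathbb R^n$ be continuously differentiable, and let $0\le l\le n$. The problem*
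$$
\begin{aligned}
\max_{\mathbf x\in\mathscr D}\quad & f_0(\mathbf x)\\
\text{s.t.}\quad & x_i\le F_i(\mathbf x), && i=1,\dots,l,\\
& x_i= F_i(\mathbf x), && i=l+1,\dots,n,
\end{aligned}\tag{3.1}
$$
*is F-Lipschitz if, throughout $\mathscr D$,*

- *1.a: $\nabla_j f_0\succeq0$ and $\nabla_jf_0\ne0$ for all $j$,*
- *1.b: $\sum_j|\nabla_jF_i|<1$ for all $i$,*

*and one of the following cases holds throughout $\mathscr D$.*

*Case 2.*

- *2.a: $\nabla_jF_i\ge0$ for all $i,j$.*

*Case 3.*

- *3.a: $\nabla_if_0=\nabla_jf_0$ for all $i,j$,*
- *3.b: $\nabla_jF_i\le0$ for all $i,j$,*
- *3.c: $\sum_i|\nabla_jF_i|<1$ for all $j$.*

*Case 4.*

- *4.a: $m=1$,*
- *4.b: $\sum_i|\nabla_jF_i|\le\delta/(\delta+\Delta)$ for all $j$, where $\delta$ and $\Delta$ are the minimum and maximum of $\nabla_kf_0(\mathbf y)$ over all $k$ and all $\mathbf y\in\mathscr D$.*

*We call the problem* strict *if it belongs to Case 2, to Case 3, or to Case 4 with strict inequality in 4.b.*

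The labels are those of [1]. Property 1.a is written there as $\nabla f_0\succ0$. Our weaker form, also used in [6], admits the objective $f_0(\mathbf x)=\mathbf x$, which [1] lists as an example.

**Definition 3.2 (Pareto optimum).** *A feasible point $\hat{\mathbf x}$ is a Pareto optimum if no feasible $\mathbf x$ satisfies both $f_0(\mathbf x)\succeq f_0(\hat{\mathbf x})$ and $f_0(\mathbf x)\ne f_0(\hat{\mathbf x})$.*

### 3.1 Existence and Uniqueness of the Optimum

The following is Theorem 3.3 of [1], with the hypotheses used in its proof made explicit.

**Theorem 3.3.** *Let problem (3.1) be F-Lipschitz.*

*(i) The equation $\mathbf x=[\mathbf F(\mathbf x)]^{\mathscr D}$ has at most one solution in $\mathscr D$. It has one if $\mathscr D$ is a box or if $\mathbf F(\mathscr D)\subseteq\mathscr D$.*

*(ii) If $\mathbf x^*$ is this solution, then $f_0(\mathbf x)\preceq f_0(\mathbf x^*)$ for every feasible $\mathbf x$. If the problem is strict, equality holds only for $\mathbf x=\mathbf x^*$.*

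*(iii) If $\mathbf x^*$ is feasible, then it is a Pareto optimum, and it is the only solution in $\mathscr D$ of*
$$x_i=[F_i(\mathbf x)]^{\mathscr D}\quad(i\le l),\qquad x_i=F_i(\mathbf x)\quad(i>l). \tag{3.2}$$
*If the problem is also strict, there is no other Pareto optimum.*

PROOF. The argument is given in Appendix A.1. □

**Remark 3.4.** The statement printed in [1] differs in two respects.

First, it assumes only that the problem is feasible, although its proof takes the fixed point to be feasible. Requiring this loses no instance in which the printed conclusion is true, because an optimum is feasible by definition.

Second, it asserts uniqueness even when equality occurs in 4.b. The inequality on which its proof relies [1, Eq. (A.9)] is strict, as is the restatement in [6, Section II.C]. Theorem 3.3 retains optimality in the equality case.

The next examples show that the statement is false without either amendment.

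**Example 3.5.** *Feasibility of the problem is not enough.* Consider
$$\max_{\mathbf x\in[0,1]^3}\ \mathbf 1^T\mathbf x\quad\text{s.t.}\quad x_1\le1,\quad x_2\le1,\quad x_3\le\tfrac14(1-x_1-x_2).$$
The origin is feasible, and the problem belongs both to Case 3 and to Case 4 with strict inequality. The solution of (3.2) is $(1,1,0)$, which violates the third constraint. Feasibility forces $x_1+x_2\le1$, and every point $(t,1-t,0)$ with $0\le t\le1$ is optimal.

Replacing the third constraint by $x_3=\frac14(3+x_1+x_2)$ gives a feasible problem in Case 2. Now (3.2) has no solution in $\mathscr D$, and every point $(t,1-t,1)$ with $0\le t\le1$ is optimal.

**Example 3.6.** *Equality in 4.b can destroy uniqueness.* Consider
$$\max_{\mathbf x\in[-1,1]^2}\ 2x_1+x_2\quad\text{s.t.}\quad x_1\le\tfrac13(x_1-x_2),\quad x_2\le0.$$
The sums in 1.b are $2/3$ and $0$. Both sums in 4.b equal $1/3=\delta/(\delta+\Delta)$, and the fixed point $\mathbf x^*=0$ is feasible. The first constraint is equivalent to $2x_1+x_2\le0$, so every point $(t,-2t)$ with $0\le t\le1/2$ is optimal.

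### 3.2 Feasibility of the Fixed Point

The feasibility hypothesis is often automatic. The next result is not needed for the proof of Theorem 3.3.

**Proposition 3.7.** *The point $\mathbf x^*$ of Theorem 3.3 is feasible if and only if $F_i(\mathbf x^*)\ge x_{i,\min}$ for all $i$ and $F_i(\mathbf x^*)\le x_{i,\max}$ for all $i>l$. In particular, it is feasible if*

*(a) $\mathbf F(\mathscr D)\subseteq\mathscr D$, as assumed in [6], or*

*(b) the problem is feasible, belongs to Case 2, and has $l=n$.*

PROOF. We have $[y_i]^{\mathscr D}\le y_i$ exactly when $y_i\ge x_{i,\min}$, and $[y_i]^{\mathscr D}=y_i$ exactly when $x_{i,\min}\le y_i\le x_{i,\max}$. This gives the criterion and (a). For (b), take a feasible $\mathbf x$. Case 2 of Appendix A.1 shows that $\mathbf x\preceq\mathbf x^*$. By 2.a, $F_i(\mathbf x^*)\ge F_i(\mathbf x)\ge x_i\ge x_{i,\min}$. □

## 4. EXAMPLES OF APPLICATIONS

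### 4.1 Radio Power Allocation

With $\mathbf x=-\mathbf p$, problem (2.1) belongs to Case 2, with $f_0(\mathbf x)=\mathbf x$ and $\mathbf F(\mathbf x)=\mathbf B\mathbf x-\boldsymbol\eta$. If it is feasible, Proposition 3.7(b) and Theorem 3.3 show that the projected fixed point is its unique Pareto optimum, whether or not some nodes transmit at $p_{\min}$. This is the familiar conclusion of interference function theory [4].

### 4.2 Rate Allocation

Suppose that the column sums of $\mathbf B$ are also less than one and that $\mathbf B\mathbf u\preceq\mathbf c$. Then (2.2) belongs to Case 3, and $\mathbf F(\mathbf x)=\mathbf c-\mathbf B\mathbf x$ is nonnegative on the box. The fixed point is feasible by Proposition 3.7. The unique optimum is therefore the solution in the box of
$$x_i=\min\{u_i,\ c_i-(\mathbf B\mathbf x)_i\},\qquad i=1,\dots,n.$$

## 5. CONCLUSIONS AND FUTURE WORK

A feasible fixed point of an F-Lipschitz problem is optimal, and uniquely so when the problem is strict. Both facts follow from one inequality, (A.1) below, applied at a largest coordinate in Case 2 and summed in Cases 3 and 4. We have not treated the additional conditions on powers of $\nabla\mathbf F$ in [1, Remark 3.4] and [6]. It would be interesting to find an equally direct argument for them.

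## APPENDIX

### A.1 Proof of Theorem 3.3

**(i)** By compactness, the sums in 1.b are bounded by some $\alpha<1$. The mean value theorem gives $|F_i(\mathbf y)-F_i(\mathbf z)|\le\alpha\|\mathbf y-\mathbf z\|_\infty$ on $\mathscr D$. Projection onto an interval does not increase distances, so $[\mathbf F(\cdot)]^{\mathscr D}$ is a contraction and has at most one fixed point. Under either assumption in (i) it maps $\mathscr D$ into itself, and Banach's theorem applies.

**(ii)** Let $\mathbf x\ne\mathbf x^*$ be feasible, and put $\mathbf d=\mathbf x-\mathbf x^*$. The derivative of $t\mapsto f_0(\mathbf x^*+t\mathbf d)$ on $[0,1]$ is
$$s(t)=\sum_j d_j\nabla_jf_0(\mathbf x^*+t\mathbf d).$$
It suffices to show that $s(t)\preceq0$ for all $t$, with $s(t)\neq0$ when the problem is strict.

Let $S=\{i:d_i>0\}$. For $i\in S$ we have $x_i^*<x_{i,\max}$, so the projection has not lowered $F_i(\mathbf x^*)$; that is, $x_i^*\ge F_i(\mathbf x^*)$. Since $x_i\le F_i(\mathbf x)$,
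$$d_i\le F_i(\mathbf x)-F_i(\mathbf x^*)\qquad\text{for all } i\in S. \tag{A.1}$$

*Case 2.* Suppose that $S\neq\emptyset$, and let $d_i$ be the largest component of $\mathbf d$. By (A.1), the mean value theorem, 2.a and 1.b, there is $\boldsymbol\xi\in\mathscr D$ with
$$d_i\le\sum_j\nabla_jF_i(\boldsymbol\xi)\,d_j\le d_i\sum_j\nabla_jF_i(\boldsymbol\xi)<d_i,$$
a contradiction. Hence $\mathbf d\preceq0$, and 1.a gives $s(t)\preceq0$ and $s(t)\ne0$.

For the other two cases, define the total excess and the total shortfall,
$$P=\sum_{j\in S}d_j,\qquad N=\sum_{j\notin S}|d_j|,$$
so that $P+N>0$. Sum (A.1) over $S$ and apply the mean value theorem to the scalar function $\sum_{i\in S}F_i$. For some $\boldsymbol\xi\in\mathscr D$,
$$P\le\sum_jw_jd_j,\qquad\text{where } w_j=\sum_{i\in S}\nabla_jF_i(\boldsymbol\xi). \tag{A.2}$$
Put $\beta=\max_j|w_j|$.

*Case 3.* By 3.b every $w_j\le0$, so (A.2) gives $P\le\beta N$. By 3.c we have $\beta<1$, and since $P+N>0$ it follows that $P<N$. By 3.a and 1.a,
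$$s(t)=(P-N)\,\nabla_1f_0(\mathbf x^*+t\mathbf d)$$
is nonpositive and nonzero.

*Case 4.* Here (A.2) gives $P\le\beta(P+N)$, and 4.b gives $(\delta+\Delta)\beta\le\delta$. Therefore
$$s(t)\le\Delta P-\delta N=(\delta+\Delta)P-\delta(P+N)\le\big((\delta+\Delta)\beta-\delta\big)(P+N)\le0.$$
The last inequality is strict when 4.b is strict.

**(iii)** By (ii), a feasible $\mathbf x^*$ is a Pareto optimum. In a strict problem it dominates every other feasible point, so it is the only one. It solves (3.2) because it is a fixed point and satisfies the equality constraints. Conversely, any solution $\mathbf x\in\mathscr D$ of (3.2) has $[F_i(\mathbf x)]^{\mathscr D}=[x_i]^{\mathscr D}=x_i$ for $i>l$. It is thus a fixed point, and equals $\mathbf x^*$ by (i). □
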